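# Why the Square Root? Exact Worst-Case Curvature and Step Sizes for GRPO on Long Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Ge et al. explain the normalization in GRPO by showing that reward variance bounds the curvature of a prompt's pass rate. GRPO, however, divides by the square root of the variance. We determine which function of the pass rate $p$ is the curvature when responses are generated token by token. For long responses whose Fisher information concentrates, the worst downward curvature over verifiers is asymptotically the norm of the Fisher matrix times $\kappa(p)=2z\varphi(z)$, where $z=\Phi^{-1}(\frac{1+p}{2})$. Up to scale, $\kappa$ is the only normalizer whose critical learning rate is independent of prompt difficulty. We obtain sharp learning-rate constants for GRPO and REINFORCE without assuming orthogonal prompts, a unique correct answer, or a log-linear policy. When only the second moment of the response length is bounded, the standard deviation is the right normalizer at every pass rate, up to constants.

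## 1 Introduction

GRPO [1] divides each prompt's policy gradient by the standard deviation $\sigma(p)=\sqrt{p(1-p)}$ of its reward. Ge, Yin, Liang and Zhang [2] interpret this as an adaptive step size. They treat a whole response as one action of a log-linear policy and bound the Hessian of the pass rate by $4X_{\max}^2\sigma(p)^2$, where $X_{\max}$ bounds the norms of the feature matrices.

*If the curvature is the variance, why divide by its square root?* Their bound suggests dividing by $\sigma^2$. But the features of an $H$-token response can have norm of order $H$, and the bound is then at least of order $H^2\sigma^2$. The score of the response is a martingale with fluctuations of order $\sqrt H$, so the curvature is $O(H)$. At that scale it depends on $p$ in a different way, which we compute.

**Contributions.**

- We find the exact worst-case curvature at each pass rate. The result holds for each smooth policy whose Fisher information concentrates, with an explicit error term.
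- We derive critical learning rates, with sharp constants, for batches of arbitrarily interacting prompts.
- At finite length, we determine the largest safe step up to constants. Dividing by the variance costs a factor of $H$ in learning rate. Under a bound on the $a$-th moment of the length, the right power of the variance is $1-1/a$.

## 2 Preliminaries and problem setting

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm of a vector or matrix, and $\|\cdot\|_a$ for the $L^a$ norm of a random variable. The variable $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$. For $p\in(0,1)$, set

$$z(p)=\Phi^{-1}\Big(\frac{1+p}{2}\Big),\qquad \kappa(p)=2z(p)\,\varphi(z(p)).$$

Positive constants $c,C$, and those hidden in $\asymp$, depend only on the parameters $\beta$ and $a$ introduced below.

**Problem setup.** A response $o=(y_1,\dots,y_N)$ to prompt $i$ is a leaf of a finite tree of prefixes. After prefix $h$, the policy $\pi_\theta$ draws token $y$ with probability proportional to $\exp f_\theta(i,h,y)$. The length $N$ may be random. Unless stated otherwise, $N\le H$.

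**Assumption 1 (Smooth logits).** Each logit is $C^2$ in $\theta\in\mathbb R^d$, with $\|\nabla f_\theta\|\le1$ and $\|\nabla^2f_\theta\|\le\beta$.

Any other gradient bound reduces to this one by rescaling $\theta$.

A *verifier* gives reward 1 with probability $r_i(o)\in[0,1]$, and reward 0 otherwise. The pass rate is $J_i(\theta)=\mathbb E_\theta r_i(o)$, and we assume $p_i=J_i(\theta)\in(0,1)$. Randomized verifiers are only a convenience. Attaching a finite, $\theta$-independent random label to the first token lets a deterministic verifier simulate one, and changes no score.

As in [2], gradients are exact. A *normalizer* is a positive $C^1$ function $\nu$ on $(0,1)$. Its update on a batch of $n$ prompts is

$$\theta^+=\theta+\frac{\eta}{n}\sum_{i=1}^n\frac{\nabla J_i(\theta)}{\nu(p_i)}=\theta+\eta\nabla\mathcal J_\nu(\theta),\qquad \mathcal J_\nu=\frac1n\sum_i\Psi(J_i),\quad\Psi'=\frac1\nu. \tag{1}$$

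REINFORCE has $\nu=1$ and GRPO has $\nu=\sigma$. The case $n=1$ is the step analyzed in [2].

The information accumulated along a response is

$$\mathbf V_i=\sum_{t\le N}\operatorname{Cov}_{y\sim\pi_\theta(\cdot\mid i,h_t)}\big(\nabla f_\theta(i,h_t,y)\big),$$

where $h_t$ is the prefix before token $t$. Its mean $F_i=\mathbb E\mathbf V_i$ is the Fisher matrix of prompt $i$. Put $\bar F=\frac1n\sum_iF_i$. We drop the index when there is one prompt.

## 3 Main theoretical results

The first two theorems concern a sequence of policies and base points $\theta$ with $H\to\infty$. The dimension and the vocabulary may grow arbitrarily. Formal versions and proofs are in Appendices C and D.

**Assumption 2 (Concentrated information).** For each $i$, $\sup_{\|u\|=1}\mathbb E|u^\top(\mathbf V_i-F_i)u|=o(H)$.

This is a law of large numbers along the response. The left side is zero for independent tokens and fixed length. Without the assumption, the Hessian inequality and the ascent guarantees below remain true with $F_i$ replaced by $HI$, or by any smaller pathwise bound on $\mathbf V_i$.

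**Curvature as a function of the pass rate.** An ascent step is limited by downward curvature, so we bound the Hessian from below.

**Theorem 1 (Curvature law; informal).** Under Assumptions 1 and 2, every verifier with pass rate $p$ satisfies

$$\nabla^2J\succeq-\kappa(p)F+\frac{\nabla J\,\nabla J^\top}{\kappa(p)}-o(H)I.$$

The bound is sharp for every such policy:

$$\max_{r:\ J(\theta)=p}\lambda_{\max}(-\nabla^2J)=\kappa(p)\|F\|+o(H).$$

Fisher information, which [2] uses as an empirical proxy for curvature, is thus one of two factors. The other factor is the same for all architectures. It satisfies $\kappa(p)\sim p$ as $p\to0$ and $\kappa(p)\sim2(1-p)\log\frac1{1-p}$ as $p\to1$. No multiple of the variance bounds it.

**Critical learning rates.** Call $\nu$ *admissible* if $\nu'/\nu\le1/\kappa$ and $L_\nu:=\sup_p\kappa(p)/\nu(p)$ is finite. The normalizers $1$, $\sigma$, $p$ and $\kappa$ are admissible (Lemma 1).

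Fix the pass rates and let $H\to\infty$. Below the *critical rate*, the update (1) is an ascent step for $\mathcal J_\nu$ under all verifiers with these pass rates. Above it, some such verifiers make both $\mathcal J_\nu$ and the mean pass rate fall.

**Theorem 2 (Critical rates; informal).** Suppose that Assumptions 1 and 2 hold and $\|\bar F\|=\Omega(H)$.

1. For $\nu=\kappa$, the critical rate is $2/\|\bar F\|$, whatever $p_1,\dots,p_n$ are.
2. For one prompt and any $\nu$, it is $2\nu(p)/(\kappa(p)\|F\|)$. Hence only multiples of $\kappa$ make it independent of $p$.
3. For admissible $\nu$, its worst case over pass rates is $2/(L_\nu\|\bar F\|)$.

The constant $2/L_\nu$ is $\sqrt{2\pi e}$ for REINFORCE, about $1.751$ for GRPO, and $2$ for $\nu(p)=p$. Normalizing by $\kappa$ is gradient ascent on $\frac1n\sum_i\log\operatorname{erf}^{-1}(J_i)$.

Interaction between prompts enters only through $\|\bar F\|$. For orthogonal prompts, meaning $F_iF_j=0$ for $i\ne j$, this equals $\max_i\|F_i\|/n$.

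**Finite and variable lengths.** The next result needs neither a limit nor Assumption 2. For a class of policies, let $\eta^*(p)$ be the largest number such that

$$J(\theta+\eta\nabla J(\theta))\ge J(\theta)\qquad\text{for all }0\le\eta\le\eta^*(p),$$

for every policy in the class, every $\theta$, and every verifier with $J(\theta)=p$. On one prompt, the largest rate at which $\nu$ is always safe is $\inf_p\nu(p)\eta^*(p)$.

**Theorem 3 (Largest safe step).** Let $H\ge3$ be an integer. The following estimates hold uniformly in $H$ and $p\in(0,1)$.

(a) For the policies satisfying Assumption 1 and $N\le H$,

$$\frac1{\eta^*(p)}\asymp H(1-p)\min\Big\{\log\frac1{1-p},\,H\Big\}.$$

(b) Let $1\le a<\infty$. For the policies satisfying Assumption 1 and $\sup_\theta\mathbb E_\theta N^a\le H^a$,

$$\frac1{\eta^*(p)}\asymp H\big(p(1-p)\big)^{1-1/a}.$$

By (a), dividing by $(p(1-p))^\alpha$ permits a rate of order $1/H$ for each fixed $\alpha\in[0,1)$. At $\alpha=1$, nearly solved prompts force a rate of order $1/H^2$.

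By (b) with $a=2$, the largest safe step is of order $1/(H\sigma(p))$, which is GRPO's step. In this class, no higher power of the variance has any positive safe rate.

**Proof sketch.** We couple the score in a given direction to a Gaussian variable. Given its pass rate and slope, the most sharply curved verifier then accepts when the score lies in an interval. A monotonicity calculation over intervals gives Theorem 1. The rank-one term absorbs the contribution of $\Psi''$, so the inequality can be summed over prompts. Slightly off-center intervals make the update overshoot. Theorem 3, proved in Appendix E, replaces the coupling by tail and moment bounds.

## 4 Numerical comparison

Table 1 evaluates the formula for $\kappa$. It involves no training runs.

| $p$ | 0.1 | 0.5 | 0.7 | 0.8 | 0.9 | 0.95 | 0.98 | 0.999 |
|---|---|---|---|---|---|---|---|---|
| $\kappa$ | 0.099 | 0.429 | 0.483 | 0.450 | 0.339 | 0.229 | 0.124 | 0.012 |
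| $\kappa/\sigma$ | 0.33 | 0.86 | 1.05 | 1.12 | 1.13 | 1.05 | 0.89 | 0.37 |
| $\kappa/\sigma^2$ | 1.11 | 1.71 | 2.30 | 2.81 | 3.77 | 4.82 | 6.33 | 11.7 |

Table 1: The curvature profile against the standard deviation and the variance.

For pass rates between 50% and 98%, $\kappa$ is within 15% of the standard deviation, with no fitted constant. Over the same range, its ratio to the variance changes by a factor of about 3.7. On very hard or almost solved prompts, GRPO takes smaller steps than the limiting curvature allows.

## 5 Conclusion

For long responses with concentrated information, the curvature-matched normalizer is $\kappa$. The standard deviation approximates it over a wide range of pass rates, and has exactly the right order when only the root-mean-square length is controlled. These results are worst-case over verifiers and concern exact gradient steps. They do not cover rollout noise, clipping, length normalization, or adaptive optimizers.

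## A Related works

**Curvature and step sizes.** Our question comes from Lemma 1 of [2]. The extended version of that paper removes orthogonality for an importance-sampled variant of GRPO, still with sequence-level log-linear policies. The closest token-level work is by Suk and Duan [3]. They give step-size conditions that depend on length and success rate, and instances where larger steps fail. Theorems 1 and 2 go further by giving the exact dependence on the pass rate and the exact constant, for each policy. The use of martingale structure to improve the horizon dependence of smoothness bounds appears in [4].

**Normalizers as objectives.** Davis and Recht [5] show that such reweightings optimize transformed pass rates, with the arcsine transform for GRPO. Okonkwo et al. [6] develop the Fisher–Rao interpretation of that transform.

**Gaussian inequalities.** Levine et al. [7] and Mohapatra et al. [8] show that slabs are extremal for Gaussian smoothing when the value and gradient are prescribed. We borrow that reduction. With $p$ in place of $\kappa(p)$, Lemma 2 is the Euclidean case of Hamilton's matrix Harnack inequality [9]. Since $\kappa(p)\le p$, the lemma sharpens it for functions with values in $[0,1]$. We do not know an earlier statement of this sharpening.

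The logarithm in Theorem 3(a) has the same origin as those in [10] and in the level-$k$ inequalities [11]. The embedding in Lemma 3 and the likelihood expansion in Lemma 4 are classical techniques [12, 13].

## B Extra Notation and Derivative Formulae

Fix a prompt and a unit vector $u$. Primes on $f$, $J$ and $\log\pi_\theta$ denote derivatives along $u$. Let $\mathbb E_t$ and $\operatorname{Var}_t$ refer to the draw of token $t$ given its prefix. Define

$$M=\sum_{t\le N}\big(f'(h_t,y_t)-\mathbb E_tf'\big),\quad R=\sum_{t\le N}\big(f''(h_t,y_t)-\mathbb E_tf''\big),\quad V=\sum_{t\le N}\operatorname{Var}_tf'=u^\top\mathbf Vu.$$

Differentiating the softmax gives $(\log\pi_\theta(o))'=M$ and $(\log\pi_\theta(o))''=R-V$. Therefore

$$J'=\mathbb E[rM],\qquad J''=\mathbb E[r(M^2-V+R)]. \tag{2}$$

Both $M$ and $R$ are sums of martingale differences. Given its prefix, each increment of $M$ lies in an interval of length 2. We have

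$$|M|\le2N,\qquad|R|\le2\beta N,\qquad0\le V\le N,\qquad\mathbb EM^2=\mathbb EV=u^\top Fu.$$

When $N\le H$, we also have $\mathbb ER^2\le\beta^2H$. Since $\operatorname{Var}r(o)\le\sigma(p)^2$, Cauchy–Schwarz then gives $\|\nabla J\|\le\sigma(p)\sqrt H$.

For a deterministic matrix $0\preceq A\preceq HI$, define

$$\Delta_\theta(A)=\sup_{\|u\|=1}\mathbb E_\theta\big(u^\top(\mathbf V-A)u\big)_+.$$

Assumption 2 says that $\Delta_\theta(F)=o(H)$ for each prompt. Any pathwise bound $A\succeq\mathbf V$, such as $HI$, has $\Delta_\theta(A)=0$.

## C Analysis of the Local Curvature

**Lemma 1.** With $z=z(p)$,

$$\kappa(p)=\mathbb E[(1-Z^2)\mathbf 1_{|Z|\le z}],\qquad\kappa'=1-z^2,\qquad(\log z)'=1/\kappa,\qquad p(1-p)\le\kappa\le p.$$

The normalizers $1,\sigma,p,\kappa$ are admissible.

*Proof.* The identities follow from $(x\varphi(x))'=(1-x^2)\varphi(x)$ and $dp/dz=2\varphi(z)$. The first identity gives $\kappa\le p$.

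The function $\kappa-p(1-p)$ vanishes at 0 and 1, and has zero derivative at 0. Its second derivative $2-z/\varphi(z)$ changes sign once, from positive to negative. The function is therefore nonnegative.

The Gaussian tail estimate $1-p\sim2\varphi(z)/z$ gives $\kappa\sim2(1-p)\log\frac1{1-p}$ as $p\to1$. Together with $\kappa\le p$, this makes $L_\nu$ finite in all four cases. Finally, $\nu'/\nu\le1/p\le1/\kappa$ for the first three normalizers, and $\kappa'/\kappa\le1/\kappa$. □

**Lemma 2 (Gaussian inequality).** Let $r\in[0,1]$ be jointly distributed with $Z$, with $\mathbb Er=p\in(0,1)$. Then

$$\mathbb E[r(Z^2-1)]\ge-\kappa(p)+\frac{(\mathbb E[rZ])^2}{\kappa(p)}.$$

*Proof.* We first treat intervals. For $x\ge0$, choose $w=w(x)$ so that $I_x=[x-w,x+w]$ has Gaussian mass $p$. Set

$$g(x)=\mathbb E[Z\mathbf 1_{Z\in I_x}],\qquad D(x)=\mathbb E[(1-Z^2)\mathbf 1_{Z\in I_x}].$$

Differentiating the mass constraint gives $\varphi(x+w)(1+w')=\varphi(x-w)(1-w')$. Call the common value $\psi$. Then

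$$w'=\tanh(wx),\qquad\psi=\frac{\varphi(w)e^{-x^2/2}}{\cosh(wx)},\qquad g'=2w\psi,\qquad D'=-2xg'.$$

It follows that

$$(\log g')'=\frac{w'}w-ww'-x-\tanh(wx)(w+xw')\le\frac{\tanh(wx)}w-x\le0.$$

Since $g(0)=0$ and $g'(0)=\kappa$, we get $g(x)\le\kappa x$. Hence

$$(D+g^2/\kappa)'=2g'\,(g/\kappa-x)\le0.$$

As $D(0)=\kappa$, this proves $D\le\kappa-g^2/\kappa$.

Now take a general $r$. By symmetry, assume $\mathbb E[rZ]\ge0$. As $x\to\infty$, $I_x$ tends to the upper half-line of mass $p$, which maximizes $\mathbb E[rZ]$. By replacing $r$ with $(1-\epsilon)r+\epsilon p$ and letting $\epsilon\to0$ at the end, we may assume that $\mathbb E[rZ]=g(x)$ for a finite $x$. Pointwise,

$$(\mathbf 1_{Z\in I_x}-r)\big(w^2-(Z-x)^2\big)\ge0.$$

On taking expectations, the terms of degree 0 and 1 in $Z$ vanish. Thus $\mathbb E[r(1-Z^2)]\le D(x)\le\kappa-g(x)^2/\kappa$. □

**Lemma 3 (Coupling).** Let $0\le v\le H$ and $\Delta=\mathbb E(V-v)_+$. The response can be coupled with standard normals $Z,Z'$, with $Z'$ independent of the response, so that $M^*=M+\sqrt{(v-V)_+}\,Z'$ satisfies

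$$\mathbb E(M^*-\sqrt vZ)^2\le\delta:=\Delta+C\sqrt H.$$

If $v=\mathbb EV$, then also $\|M-\sqrt vZ\|_2\le2\sqrt\delta$.

*Proof.* We use Skorokhod's embedding [12, Theorem A.1]. It represents a bounded centered variable $\xi$ as Brownian motion at a stopping time with mean $\mathbb E\xi^2$ and second moment at most $C\mathbb E\xi^4$.

Generate the response along one Brownian motion $B$. Given the current prefix, embed the law of the next increment of $M$ in the next stretch of $B$. Then draw the token from its conditional law given that increment, using independent randomness. The response has the correct law, and $M=B_\tau$ for the total time $\tau$.

The difference $\tau-V$ is a sum of at most $H$ martingale differences with bounded second moments. So $\mathbb E|\tau-V|\le C\sqrt H$.

Put $\tau^*=\tau+(v-V)_+$. By the strong Markov property, $M^*=B_{\tau^*}$ has the stated form. Write $B_v=\sqrt vZ$. The Itô isometry gives

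$$\mathbb E(B_{\tau^*}-B_v)^2=\mathbb E|\tau^*-v|\le\mathbb E|\tau-V|+\Delta.$$

If $v=\mathbb EV$, then $\mathbb E(M^*-M)^2=\mathbb E(v-V)_+=\Delta$, which gives the last claim. □

**Theorem 4 (Formal version of Theorem 1).** Suppose that Assumption 1 holds and $N\le H$. For $0\preceq A\preceq HI$, put $\mathcal E=C\big(H^{3/4}+\sqrt{H\Delta_\theta(A)}\big)$. Every verifier with pass rate $p\in(0,1)$ satisfies

$$\nabla^2J\succeq-\kappa(p)A+\frac{\nabla J\,\nabla J^\top}{\kappa(p)}-\mathcal EI. \tag{3}$$

If $A=F$, then for every $p\in(0,1)$ and every unit $u$, some verifier with pass rate $p$ has $u^\top\nabla^2J\,u\le-\kappa(p)\,u^\top Fu+\mathcal E$.

*Proof.* Fix $u$ and apply Lemma 3 with $v=u^\top Au$. Since $Z'$ is independent of the response, (2) becomes

$$J'=\mathbb E[rM^*],\qquad J''=\mathbb E\big[r\big((M^*)^2-v-(V-v)_++R\big)\big].$$

Both $M^*$ and $\sqrt vZ$ are centered, with second moment at most $H$. Hence

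$$\big|J''-v\,\mathbb E[r(Z^2-1)]\big|\le2\sqrt{H\delta}+\Delta+\beta\sqrt H.$$

Let $\tilde g=\sqrt v\,\mathbb E[rZ]$. Then $|J'-\tilde g|\le\sigma\sqrt\delta$ and $|J'|,|\tilde g|\le\sigma\sqrt H$. Because $\sigma^2\le\kappa$,

$$|(J')^2-\tilde g^2|/\kappa\le2\sqrt{H\delta}.$$

Lemma 2 gives $v\,\mathbb E[r(Z^2-1)]\ge-\kappa v+\tilde g^2/\kappa$. These three bounds prove (3), since $\Delta\le\Delta_\theta(A)\le H$.

For sharpness, let $v=\mathbb EV$ and $r(o)=\mathbb P(|Z|\le z(p)\mid o)$. The pass rate is $p$, and

$$J''=\mathbb E[\mathbf 1_{|Z|\le z(p)}(M^2-V+R)].$$

By Lemmas 1 and 3, this is within $4\sqrt{H\delta}+2\Delta+\beta\sqrt H$ of $-\kappa v$. □

## D Analysis of the Critical Learning Rate

### D.1 Auxiliary Lemma

**Lemma 4.** Fix $S>0$. Let $\theta'=\theta+su$ with $\|u\|=1$ and $0\le s\le S/\sqrt H$, and let $W=\pi_{\theta'}(o)/\pi_\theta(o)$.

(i) $\mathbb E_\theta W^2\le e^{2S^2}$ and $\mathbb E_{\theta'}W^{-2}\le e^{2S^2}$. Consequently $J(\theta')\ge e^{-2S^2}J(\theta)^2$, and likewise for $1-J$.

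(ii) $\Delta_{\theta'}(A)\le e^{S^2}\sqrt{H\Delta_\theta(A)}+CS\sqrt H$.

(iii) $\mathbb E_\theta|\log W-sM+s^2V/2|=O(H^{-1/2})$.

*Proof.* (i) Given the prefix, the log-likelihood ratio of one token lies in an interval of length $2s$ and has nonpositive mean. By Hoeffding's lemma, the squared ratio has conditional mean at most $e^{2s^2}$. Iterate over tokens, and then exchange $\theta$ and $\theta'$. The consequence is Cauchy–Schwarz applied to $J(\theta)=\mathbb E_{\theta'}[r/W]$.

(ii) For any unit $e$, the variance of $e^\top\nabla f$ at a fixed prefix has derivative at most $2\beta+2$ in absolute value along $u$. So every response satisfies

$$\|\mathbf V(\theta')-\mathbf V(\theta)\|\le CS\sqrt H. \tag{4}$$

The variable $(e^\top(\mathbf V(\theta)-A)e)_+$ is at most $H$, so its second moment under $\theta$ is at most $H\Delta_\theta(A)$. Change measure using (i) and Cauchy–Schwarz.

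(iii) Taylor's formula gives

$$\log W=sM+\int_0^s(s-t)\big(R(\theta+tu)-V(\theta+tu)\big)\,dt.$$

By (i), $\mathbb E_\theta|R(\theta+tu)|\le e^{S^2}\beta\sqrt H$. Now use (4) and $s^2\le S^2/H$. □

### D.2 The Threshold

**Theorem 5 (Formal version of Theorem 2).** Fix $n$, pass rates $p_1,\dots,p_n\in(0,1)$, a normalizer $\nu$, and $\rho>0$. Consider a sequence of policies satisfying Assumption 1, with $N\le H\to\infty$.

(a) Let $\rho<2$ and let $\nu$ be admissible. For each prompt take $0\preceq A_i\preceq HI$ with $\Delta_\theta(A_i)=o(H)$, and suppose that $\bar A=\frac1n\sum_iA_i$ has norm $\Omega(H)$. For all large $H$, all verifiers with the given pass rates, and all $0\le\eta\le\rho/(L_\nu\|\bar A\|)$,

$$\mathcal J_\nu(\theta^+)\ge\mathcal J_\nu(\theta)+\frac{2-\rho}4\,\eta\,\|\nabla\mathcal J_\nu(\theta)\|^2.$$

(b) Let $\rho>2$. Suppose that Assumption 2 holds and $\|\bar F\|=\Omega(H)$. Put

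$$G=\frac1n\sum_i\frac{\kappa(p_i)}{\nu(p_i)}F_i,\qquad\eta=\frac\rho{\|G\|}.$$

For all large $H$, there are verifiers with the given pass rates for which (1) strictly decreases both $\mathcal J_\nu$ and $\frac1n\sum_iJ_i$.

*Proof of (a).* We have $\eta=O(1/H)$ and $\|\nabla J_i\|\le\sqrt H$. The step therefore has length at most $S/\sqrt H$, with $S$ independent of $H$ and of the verifiers.

By Lemma 4, along the step the pass rates stay in a fixed compact subset of $(0,1)$, and the error in (3) is uniformly $o(H)$. Evaluating $\nu$ and $\kappa$ at $J_i$, we obtain

$$\nabla^2\Psi(J_i)=\frac{\nabla^2J_i}\nu-\frac{\nu'}{\nu^2}\nabla J_i\nabla J_i^\top\succeq-\frac\kappa\nu A_i+\frac1\nu\Big(\frac1\kappa-\frac{\nu'}\nu\Big)\nabla J_i\nabla J_i^\top-o(H)I.$$

The middle term on the right is positive semidefinite by admissibility. Averaging over $i$ gives $\nabla^2\mathcal J_\nu\succeq-(1+o(1))L_\nu\|\bar A\|I$ along the step. By Taylor's formula, the gain is at least $(1-\rho/2-o(1))\,\eta\|\nabla\mathcal J_\nu\|^2$. □

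*Proof of (b).* It suffices to show that every subsequence has a further subsequence along which such verifiers eventually exist.

*Step 1: the verifiers.* Let $u$ be a unit top eigenvector of $G$. Pass to a subsequence with $u^\top F_iu/H\to\omega_i^2$ for all $i$, where $\omega_i\ge0$. Since $\|G\|=\Omega(H)$, some $\omega_i$ is positive. Let $Y_i$ be the score of prompt $i$ along $u$, divided by $\sqrt H$. By Lemma 3, $Y_i$ converges in law to $\omega_iZ$.

If $\omega_i=0$, set $r_i\equiv p_i$. Otherwise, take the intervals $I_{i,x}$ and the function $g_i$ from the proof of Lemma 2, at mass $p_i$. For small $\gamma>0$, define $x_i>0$ by

$$g_i(x_i)=\gamma\,\omega_i\,\kappa(p_i).$$

Since $g_i'(0)=\kappa(p_i)$, we have $x_i/(\gamma\omega_i)\to1$ as $\gamma\to0$. As $\rho>2$, we can fix $\gamma$ so that

$$\rho\gamma\omega_i>2x_i\qquad\text{whenever }\omega_i>0. \tag{5}$$

Let $r_i=\mathbf 1\{Y_i/\omega_i\in I_{i,x_i}\}$. Its pass rate tends to $p_i$. Mixing in the constant 0 or 1 with weight $o(1)$ makes it exactly $p_i$, and affects none of the limits below.

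*Step 2: the gradients.* We claim that

$$\nabla J_i=\gamma\,\kappa(p_i)\,F_iu/\sqrt H+o(\sqrt H). \tag{6}$$

If $\omega_i=0$, this holds because $\nabla J_i=0$ and $\|F_iu\|^2\le H\,u^\top F_iu=o(H^2)$.

Otherwise, take any sequence of unit vectors $e$, and let $\tilde Y$ be the score along $e$, divided by $\sqrt H$. Consider any subsequence on which the covariance matrix of $(Y_i,\tilde Y)$ converges, and let $\chi=\lim e^\top F_iu/H$.

The score is linear in the direction, so Lemma 3 applies to every linear combination of $Y_i$ and $\tilde Y$. By the Cramér–Wold theorem, the pair converges to a Gaussian vector. It is also bounded in $L^2$. Hence

$$\frac{e^\top\nabla J_i}{\sqrt H}=\mathbb E[r_i\tilde Y]\longrightarrow\frac\chi{\omega_i}\,g_i(x_i)=\gamma\,\kappa(p_i)\,\chi.$$

Choosing $e$ along the remainder in (6) proves the claim.

*Step 3: the overshoot.* Since $Gu=\|G\|u$, equations (1) and (6) give

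$$\theta^+=\theta+\rho\gamma\,u/\sqrt H+o(H^{-1/2}).$$

Each $J_i$ is $\sqrt H$-Lipschitz, so the remainder changes it by $o(1)$. Suppose $\omega_i>0$ and put $s_i=\rho\gamma\omega_i$. Lemma 4(iii), Assumption 2, and the uniform integrability from Lemma 4(i) yield

$$J_i(\theta^+)\longrightarrow\mathbb E\big[\mathbf 1_{Z\in I_{i,x_i}}e^{s_iZ-s_i^2/2}\big]=\mathbb P(Z+s_i\in I_{i,x_i}).$$

The probability $\mathbb P(Z+s\in I_{i,x_i})$ is strictly decreasing in $|s-x_i|$ and equals $p_i$ at $s=0$. By (5), the limit is below $p_i$. Thus every prompt with $\omega_i>0$ gets worse, and the others are unchanged. □

To obtain Theorem 2, take $A_i=F_i$. Part 1 is the case $L_\kappa=1$, $G=\bar F$. For part 2, with one prompt a change of normalizer only rescales $\eta$, and $\Psi$ is increasing. For part 3, apply (b) with all $p_i$ equal to a near-maximizer of $\kappa/\nu$.

## E Finite and Variable Lengths

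Write $q=1-p$ and $\ell=\log(1/q)$.

**Lemma 5 (From curvature to step size).**

(i) Suppose $\eta\le1/K$, and $\nabla^2J\succeq-KI$ at all points of the segment from $\theta$ to $\theta+\eta\nabla J(\theta)$ where $J\ge p$. Then the step does not decrease $J$.

(ii) Let $d=1$ and $F>0$. Suppose a verifier with pass rate $p$ has $J'=0$ and $J''=-K<0$. Then $\eta^*(p)\le2/K$ for any class containing the policy.

*Proof.* (i) Assume $g=\|\nabla J(\theta)\|>0$. Initially $J$ rises above $p$. Up to its first return to $p$, its value at distance $s\le\eta g$ is at least $p+gs-Ks^2/2\ge p+gs/2$. So it does not return.

(ii) Call the given verifier $r_0$. For small $\gamma>0$, $r_1=p+\gamma M$ is a verifier with pass rate $p$ and slope $g=\gamma F$. For the verifier $(1-\epsilon)r_0+\epsilon r_1$, the step changes the pass rate by

$$\epsilon^2g^2\eta\,(1-K\eta/2)+o(\epsilon^2).$$

If $\eta>2/K$, this is negative for small $\epsilon$. □

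The *coin policy* of length $m$ draws $m$ independent tokens $y\in\{\pm1\}$ with logits $\theta y$. At $\theta=0$, it has $M=\sum_ty_t$, $V=m$ and $R=0$.

**Lemma 6.** For $m\ge2$ and $p\in(0,1)$, the coin policy has a verifier with $J(0)=p$, $J'(0)=0$ and $J''(0)\le-c\,mq\min\{\ell,m\}$.

*Proof.* Define

$$K(q)=\max\big\{\mathbb E[\phi(M^2)(M^2-m)]:\ 0\le\phi\le1,\ \mathbb E\phi(M^2)=q\big\}.$$

For a maximizer $\phi$, the verifier $1-\phi(M^2)$ has $J'=0$ by symmetry and $J''=-K(q)$ by (2).

The function $K$ is concave and vanishes at 0 and 1. Its maximum is $\mathbb E(M^2-m)_+$. This is at least $cm$, since it is positive for each $m\ge2$ and its ratio to $m$ has a positive lower limit by the central limit theorem. Concavity gives

$$K(q)\ge c\,m\min\{p,q\}. \tag{7}$$

Let $k=\lfloor\min\{\ell/\log24,\,m\}\rfloor$. If $k<8$, then $\min\{\ell,m\}\le C$. Also $q\ell\le p$ always holds, so (7) suffices.

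If $k\ge8$, partition the tokens into $k$ blocks of size at least $m/(2k)$. The fourth moment of a block sum is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, each block sum is at least $\sqrt{m/(4k)}$ with probability at least $1/24$. Hence

$$\mathbb P(M^2\ge km/4)\ge24^{-k}\ge q.$$

Supporting $\phi$ on this event gives $K(q)\ge qm(k/4-1)\ge qmk/8$. □

*Proof of Theorem 3(a).* Lemmas 5(ii) and 6, with $m=H$, give the upper bound on $\eta^*$. For the lower bound, consider two cases.

*Case 1: $p\le1/2$.* Cauchy–Schwarz gives $(J')^2\le J\,\mathbb E[rM^2]$. By (2), $(\log J)''\ge-(1+2\beta)H$ everywhere. With $g=\|\nabla J(\theta)\|$, it follows that

$$\log J(\theta+\eta\nabla J)\ge\log p+\eta g^2/p-(1+2\beta)H\eta^2g^2/2.$$

So $\eta^*\ge c/(Hp)$. This suffices, because here $q\min\{\ell,H\}=q\ell\ge p/2$.

*Case 2: $p>1/2$.* At any parameter, Hoeffding's lemma gives $\mathbb Ee^{\lambda M}\le e^{\lambda^2H/2}$. Averaging over $\lambda=Z/\sqrt{2H}$ gives $\mathbb Ee^{M^2/(4H)}\le\sqrt2$.

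Consider a parameter with failure probability $\tilde q\le q$. Jensen's inequality and $|M|\le2H$ give

$$\mathbb E[M^2\mid\text{failure}]\le4H\min\{\log(\sqrt2/\tilde q),\,H\}.$$

Since $M^2-V+R$ is centered,

$$-J''=\mathbb E[(1-r)(M^2-V+R)]\le CH\tilde q\min\{\log(\sqrt2/\tilde q),\,H\}.$$

The right side increases with $\tilde q$ on $(0,1/2]$, so it is at most $CHq\min\{\ell,H\}$. Apply Lemma 5(i). □

*Proof of Theorem 3(b).* Put $b=1-1/a$, $\mu=\min\{J,1-J\}$ and $\mu_0=\min\{p,q\}$. Note that $\mu_0\asymp p(1-p)$.

Burkholder's inequality [12, Theorem 2.10] states that $\|M\|_{2a}^2\le C\|\sum_t\xi_t^2\|_a$, where $\xi_t$ are the increments of $M$. Since $\sum_t\xi_t^2\le4N$, we get $\|M\|_{2a}^2\le CH$ and $\|M^2-V+R\|_a\le CH$.

Apply Hölder's inequality in (2) to whichever of $r$ and $1-r$ has the smaller mean. For a constant $C_1$, at every parameter and in every direction,

$$(J')^2\le C_1H\mu^{1+b},\qquad|J''|\le C_1H\mu^b. \tag{8}$$

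Let $\eta\le1/(4C_1H\mu_0^b)$. As long as $\mu\le2\mu_0$ along the step, (8) bounds the change in $J$ by $2\eta C_1H\mu_0^{1+b}\le\mu_0/2$. So $\mu$ never reaches $2\mu_0$, and $J''\ge-2C_1H\mu_0^b$ throughout. Lemma 5(i) gives $\eta^*\ge c/(H\mu_0^b)$.

For the converse, let the first token be independent of $\theta$. With probability $1-\mu_0$ it ends the response. Otherwise it starts a coin policy of length

$$m=\lfloor(H-1)\mu_0^{-1/a}\rfloor\ge2.$$

Then $\|N\|_a\le1+m\mu_0^{1/a}\le H$ for every $\theta$.

On the long branch, use the verifier of Lemma 6 with pass rate $1/2$. On the short branch, accept with probability $(p-\mu_0/2)/(1-\mu_0)$, which lies in $[0,1]$. At $\theta=0$, the pass rate is $p$, the slope is zero, and

$$J''\le-c\mu_0m\le-cH\mu_0^b.$$

Lemma 5(ii) gives $\eta^*\le C/(H\mu_0^b)$. □
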